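# The Invariant Measure of MC³ with Recycled Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

MC³ is a Markov chain Monte Carlo method for Bayesian inverse problems with Monte Carlo forward models. It decides each proposal by a sequential test at confidence λ and reuses one stored set of paths throughout the run. Its inventors analyzed an idealized chain and left open whether the algorithm itself has an invariant measure. We show that it does. With Gaussian observation noise, path weights that have a square-integrable envelope, and a drift and minorization condition on the proposal, MC³ is geometrically ergodic for almost every set of paths.

We then determine the distortion of the posterior for smooth, nondegenerate weights on a compact convex parameter set, with prior and proposal densities bounded below and a bounded prior. Let $\lambda\to1$ and let the initial number of paths $N_i\to\infty$, with sufficiently many resolution levels available. The total variation error is then $N_i^{-1/2}\exp\{-(1-\lambda)^{-1+o(1)}\}$ in probability, and its rescaled logarithm converges to an exponential law. The idealized chain has an error of first order in $1-\lambda$.

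Keywords: Bayesian inverse problems; Markov chain Monte Carlo; path recycling; sequential tests; invariant measure

## 1 Introduction

When the forward model of a Bayesian inverse problem is a Monte Carlo average, the Metropolis-Hastings ratio can only be estimated. The MC³ method of Bal, Langmore and Marzouk [3] screens proposals at low resolution, as in the two-level chains of [6, 9]. It then raises the resolution until the accept/reject decision is known with confidence λ. The method is affordable because the same stored paths are re-weighted at every parameter value and every iteration.

Theorem 2.1 of [3] concerns a substitute for this algorithm, in which the paths are redrawn at each step and each decision is wrong with probability exactly $1-\lambda$. The theorem gives an invariant density that differs from the posterior by a term of first order in $1-\lambda$, and proves convergence to it. The authors point out that MC³ satisfies neither idealization, and that they could not show it has an invariant measure.

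Similar sequential tests were later introduced for large data sets [4, 12]. Those methods draw a new subsample at each step, and their bias is bounded by a multiple of the error probability of one decision. General perturbation theory [1, 15] likewise bounds the bias by the error of one transition. Exact methods such as [17] change the acceptance rule and also need fresh randomness. A single frozen random forward model is treated in [13], where the approximate posterior is explicit. MC³ combines several frozen models, and the one that decides depends on the current state, the proposal and the uniform variate. No target density is available in advance.

We remove both idealizations. Given the paths, MC³ turns out to be a Metropolis chain whose log-likelihood ratio is replaced by an explicit antisymmetric threshold (Lemma 2.1). Existence, uniqueness and geometric convergence follow under an envelope condition on the weights and a stability condition on the proposal (Theorem 2.1).

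Our main result, Theorem 2.2, is for smooth nondegenerate weights on a compact convex set. With recycled paths, errors are not made independently at each step. Typically, a given level either covers the truth for all pairs of states at once, or it fails and is then wrong for the whole run. The first failure comes after about $1/(1-\lambda)$ levels, up to logarithmic factors, and each level doubles the number of paths. The distortion is therefore exponentially small. We prove a matching lower bound and identify the limit law. To our knowledge, neither this rate nor this law has been obtained for a sequential-test chain.

The waiting time for a large normalized sum is a classical subject [7], and slowly widening confidence intervals go back to [8]. We also use Harris' theorem [10], Gaussian approximation of maxima [5] and Poisson approximation [2]. The new steps are the threshold representation and the proof that the errors of the first failing level cannot cancel in the invariant measure.

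Section 2 describes the chain and states the results. Section 3 checks the assumptions for an absorbing plume. Proofs of the theorems are in Appendix A, and the empirical process estimates they use are in Appendix B.

## 2 Multi-Level Metropolis-Hastings with Recycled Paths

### 2.1 Basic setup

The unknown lies in a Borel set $\Gamma\subset\mathbb R^n$ and has prior density $f_0>0$ there. The data $\mathbf d\in\mathbb R^m$ are observed with noise $\mathcal N(0,\sigma^2I)$.

Let $\omega^1,\omega^2,\dots$ be i.i.d., each consisting of $m$ independent paths, one for each detector bin. The weight $w(x,\omega)\in\mathbb R^m$ is jointly measurable, and its component $w^\nu$ depends only on the $\nu$-th path. With $N_j=2^jN_0$ and a fixed integer $N_0\ge2$, put

$$F_j(x)=\frac1{N_j}\sum_{k\le N_j}w(x,\omega^k),\qquad F_\infty(x)=\mathbb E\,w(x,\omega).$$

This is the model (24) of [3], with equally many paths in each bin and with the hit frequencies replaced by their limits and absorbed into $w$. The symbols $\mathbb P$ and $\mathbb E$ refer to the draw of the paths, which happens once.

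For $j\le\infty$ define

$$\ell_j(x)=-\frac{|\mathbf d-F_j(x)|^2}{2\sigma^2},\qquad L_j(x,y)=\ell_j(y)-\ell_j(x),\qquad \xi_j=L_j-L_\infty .$$

The exact posterior is $\pi_\infty\propto f_0e^{\ell_\infty}$. Let $\widehat{\operatorname{Var}}_j$ denote the sample variance over the first $N_j$ paths. The standard error of $L_j$ used in [3, (26)] is $s_j\ge0$, where

$$s_j(x,y)^2=\frac1{\sigma^4N_j}\sum_{\nu=1}^m\widehat{\operatorname{Var}}_j\Big[(\mathbf d^\nu-F_j^\nu(y))\,w^\nu(y,\cdot)-(\mathbf d^\nu-F_j^\nu(x))\,w^\nu(x,\cdot)\Big].\tag{1}$$

The population counterpart of $N_js_j^2$ is

$$v(x,y)=\mathbb E(g_y-g_x)^2,\qquad g_x(\omega)=\sigma^{-2}\langle \mathbf d-F_\infty(x),\,w(x,\omega)-F_\infty(x)\rangle .$$

At the initial level $i$, let $\tilde\ell(x)$ be the logarithm of the $\mathcal N(F_i(x),\sigma^2I+\Sigma_i(x))$ density at $\mathbf d$, where $\Sigma_i(x)=N_i^{-1}\operatorname{diag}(\widehat{\operatorname{Var}}_i\,w^\nu(x,\cdot))$. Put $\pi_i\propto f_0e^{\tilde\ell}$ and $\tilde L(x,y)=\tilde\ell(y)-\tilde\ell(x)$.

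### 2.2 The algorithm

Fix a proposal density $q$, a final level $j_{max}\in\{i,i+1,\dots,\infty\}$ and $\lambda\in(0,1)$. Define $z>0$ by $\mathbb P[|\mathcal N(0,1)|\le z]=\lambda$, and set

$$I_j(x,y)=[L_j-zs_j,\;L_j+zs_j],\qquad i\le j<j_{max}.$$

Algorithm 3 of [3] does not say what to do if the last test is inconclusive. We decide by the point estimate, so that $I_{j_{max}}=\{L_{j_{max}}\}$ when $j_{max}<\infty$.

**Algorithm 1** (MC³, one step from $x$)

1. Draw $y\sim q(\cdot\,|\,x)$. Pre-accept with probability $\alpha_i(x,y)=\min\{1,\pi_i(y)q(x|y)/(\pi_i(x)q(y|x))\}$, and otherwise stay at $x$.
2. Draw $u\sim\mathcal U[0,1]$ and put $U=\log u+\tilde L(x,y)$.
3. For $j=i,i+1,\dots$: move to $y$ if $U$ is to the left of $I_j$, stay at $x$ if $U$ is to the right of $I_j$, and otherwise go to the next level.

Let $\operatorname{pr}_j$ be the nearest-point projection of $\mathbb R$ onto $I_j$.

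**Lemma 2.1.** *Fix the paths. If $j_{max}=\infty$, suppose that $|I_j|\to0$ for all $x,y$. The sets $\operatorname{pr}_i\circ\cdots\circ\operatorname{pr}_l(\mathbb R)$ decrease in $l$ to a single point $T(x,y)$, and Algorithm 1 has transition kernel*

$$K(x,dy)=k(x,y)\,dy+\Big(1-\int k(x,y')\,dy'\Big)\delta_x(dy),\qquad k=q(y|x)\,\alpha_i\min\{1,e^{T-\tilde L}\}.$$

*For every real $t$,*

$$|T-t|\le\sup_j\operatorname{dist}(t,I_j).\tag{2}$$

*The error $\Delta=T-L_\infty$ is antisymmetric in $(x,y)$, and*

$$\pi_\infty(y)k(y,x)=e^{-\Delta(x,y)}\,\pi_\infty(x)k(x,y).\tag{3}$$

*Proof.* Projections are 1-Lipschitz, so the sets are nested compact intervals of length at most $|I_l|$. This defines $T$, and $\operatorname{pr}_i\circ\cdots\circ\operatorname{pr}_l(t)\to T$ for every $t$. Iterating $|\operatorname{pr}_j(t')-t|\le\max\{|t'-t|,\operatorname{dist}(t,I_j)\}$ gives (2). Antisymmetry follows from $I_j(y,x)=-I_j(x,y)$.

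Except for countably many values, $U$ is not an endpoint of any $I_j$ and there is a first $l$ with $U\notin I_l$. For any $t$, the move is accepted exactly when $U<\operatorname{pr}_l(t)$. For $j<l$, $U$ is interior to $I_j$, so $U<\operatorname{pr}_j(t')$ exactly when $U<t'$. Hence the move is accepted exactly when $U<T$, which gives $k$.

Finally, $\pi_i(x)q(y|x)\alpha_i(x,y)$ is symmetric and $\min\{1,e^{-a}\}=e^{-a}\min\{1,e^a\}$. Therefore $f_0(y)k(y,x)=e^{-T}f_0(x)k(x,y)$, which is (3). □

Symmetrizing and using (3), we obtain for bounded $\varphi$

$$(\pi_\infty K-\pi_\infty)\varphi=\frac12\iint\pi_\infty(x)k(x,y)\big(1-e^{-\Delta(x,y)}\big)\big(\varphi(y)-\varphi(x)\big)\,dx\,dy.\tag{4}$$

### 2.3 Chain analysis

Let $M(x,y)=\min\{q(y|x),\,q(x|y)f_0(y)/f_0(x)\}$ be the density of accepted moves of the Metropolis-Hastings chain for the prior. We also write $M$ for the associated sub-Markov kernel.

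**Assumptions 2.1.**

(a) $|w(x,\omega)|\le\bar w(\omega)$ for all $x$, with $\mathbb E\bar w^2<\infty$.

(b) There is a measurable $V:\Gamma\to[1,\infty)$ with $\int Vf_0<\infty$ and the following two properties.

- For each $R$ there are an integer $r\ge1$ and a nonzero measure $\chi$ with $M^r(x,\cdot)\ge\chi$ whenever $V(x)\le R$.
- Put $a_\pm(x)=\int(V(y)/V(x)-1)_\pm M(x,y)\,dy$. Then $a_+$ is bounded, and $a_+\to0$ and $\liminf a_->0$ as $V(x)\to\infty$.

The two limits are vacuous when $V$ is bounded. Thus (b) holds with $V\equiv1$ if $q(y|x)\ge cf_0(y)$. It also holds for a Gaussian prior and Gaussian random walk proposals on $\mathbb R^n$, with $V=(\max f_0/f_0)^{1/2}$ as in [11]. In that case $|\log(f_0(y)/f_0(x))|\to\infty$ in probability as $|x|\to\infty$, with each sign equally likely in the limit, so $a_+\to0$ and $a_-\to1/2$. Condition (b) is global, unlike the local conditions in [3], where an invariant density is known beforehand.

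Throughout, $C$ and $c$ are positive constants that depend on the model and the proposal but not on $i$, $j_{max}$, $\lambda$ or the paths.

**Theorem 2.1.** *Under Assumptions 2.1 the following hold for all $i$, $j_{max}$ and $\lambda$.*

*(a) For almost every set of paths, MC³ has a unique invariant probability measure, and this measure has a density $\pi_\lambda$. There are $A<\infty$ and $\rho<1$, depending on the paths, with*

$$\|K^l(x,\cdot)-\pi_\lambda\|_{TV}\le A\,V(x)\rho^l\qquad\text{for all }x\text{ and }l.$$

*From any initial distribution, the total variation distance to $\pi_\lambda$ decreases to zero, and the ergodic averages of each $\varphi\in L^1(\pi_\lambda)$ converge almost surely to $\int\varphi\,\pi_\lambda$.*

*(b) The distortion $D_\lambda=\|\pi_\lambda-\pi_\infty\|_{TV}$ satisfies*

$$\mathbb E D_\lambda\le \frac{C}{\sqrt{N_i}}\min\Big\{1,\ \frac{1-\lambda}{z}+\varepsilon_i(\lambda)\Big\}+\frac{C}{\sqrt{N_{j_{max}}}},$$

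*where $\varepsilon_i(\lambda)\to0$ as $i\to\infty$ for fixed $\lambda$. The last term is absent if $j_{max}=\infty$.*

### 2.4 The size of the distortion

For smooth weights, the distortion for a typical set of paths is far smaller than this bound on its mean.

**Assumptions 2.2.**

(a) $\Gamma$ is compact and convex with nonempty interior. Also $c\le f_0\le C$ on $\Gamma$ and $q\ge c$ on $\Gamma\times\Gamma$.

(b) $w(\cdot,\omega)$ is $C^1$. The quantities $|w|$, $|\nabla_xw|$ and the Lipschitz constant of $\nabla_xw$ are bounded uniformly in $\omega$.

(c) $v(x,y)\ge c|x-y|^2$.

These imply Assumptions 2.1 with $V\equiv1$. Let

$$\mathcal F=\{h_{xy}:x\ne y\},\qquad h_{xy}=\frac{g_y-g_x}{\sqrt{v(x,y)}}.$$

Let $G$ be the centered Gaussian process on $\mathcal F$ with covariance $\mathbb E[hh']$, and define

$$p_\lambda=\mathbb P\Big[\sup_{h\in\mathcal F}Gh>z\Big].$$

**Theorem 2.2.** *Suppose Assumptions 2.2 hold and $z\ge1$.*

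*(a) $1-\lambda\le p_\lambda\le Cz^{4n+1}(1-\lambda)$.*

*(b) If $N_i\ge z^9$, then for every finite $l$ with $i\le l\le j_{max}$,*

$$\mathbb P\big[D_\lambda>CzN_l^{-1/2}\big]\le C\,(l-i+1)\,z^{4n+1}(1-\lambda).$$

*(c) Let $i\to\infty$ and $\lambda\to1$, at arbitrary relative speeds. Suppose that $j_{max}=\infty$, or more generally that $p_\lambda(j_{max}-i)\to\infty$. Then for every $\tau>0$,*

$$\mathbb P\Big[p_\lambda\log_2\frac1{N_iD_\lambda^2}>\tau\Big]\longrightarrow e^{-\tau}.\tag{5}$$

*In particular $D_\lambda=N_i^{-1/2}\exp\{-(1-\lambda)^{-1+o(1)}\}$, where $o(1)\to0$ in probability.*

*(d) Let $N_i\ge z^9$ and $j_{max}=\infty$, and replace $z$ at level $j$ by $z_j=(z^2+3\log(1+j-i))^{1/2}$. With probability at least $1-Cz^{4n+1}(1-\lambda)$, the kernel $K$ is that of the two-level chain run with $F_\infty$, and $\pi_\lambda=\pi_\infty$ exactly.*

**Remark 2.1.** Taking $l=j_{max}<\infty$ in (b) gives, with the stated probability, the Monte Carlo accuracy of the finest level up to a factor $z$. The work is much less than that of the finest level. The density of $U$ is at most one, so the test passes beyond level $j$ with probability at most $2zs_j\le CzN_j^{-1/2}$. One step therefore uses on average at most $N_i+Cz\sqrt{N_{j_{max}}}$ paths per bin. We make no claim about the cost when $j_{max}=\infty$.

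## 3 Use in an Inverse Problem

Consider the absorbing plume of [3], with the background atmosphere known and used as the reference medium. The weight of a detected path is $w^\nu=c_\nu e^{-\alpha\varrho}$. Here $c_\nu>0$ is a constant, $\alpha\ge0$ is the plume absorption and $\varrho$ is the length of the path inside the plume. These weights are bounded. With proposals drawn from the prior, Theorem 2.1 therefore covers joint recovery of the absorption, center and radius.

Now fix the geometry and take $x=\alpha\in\Gamma=[\alpha_1,\alpha_2]$ with $\alpha_1>0$. Choose $f_0$ and $q$ as in Assumption 2.2(a). Assumption 2.2(b) holds because $\varrho^ke^{-\alpha_1\varrho}$ is bounded for $k\le2$.

Suppose that in some bin the law of $\varrho$ has at least three points in its support. Write $F$ and $d$ for the components of $F_\infty$ and $\mathbf d$ in that bin, so that $F'<0$. For $x\ne y$, each of the functions

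$$(d-F(y))e^{-y\varrho}-(d-F(x))e^{-x\varrho},\qquad \big(F'(x)+(d-F(x))\varrho\big)e^{-x\varrho}$$

takes any given value at most twice, since a nontrivial real exponential polynomial with three coefficients has at most two real zeros. Both therefore have positive variance. Hence $v(x,y)/|x-y|^2$ extends to a positive continuous function on $\Gamma^2$, and Theorem 2.2 applies.

When the position of a sharp-edged plume is unknown, the weights are not $C^1$, and we claim only Theorem 2.1.

## 4 Conclusions and Outlook

Under Assumptions 2.1, MC³ has an invariant measure and converges to it geometrically, with its actual sequential test and with recycled paths. Under Assumptions 2.2, the size of its distortion is set by the first level whose confidence interval misses the truth for some pair of states. This yields the limit law (5). The typical distortion for rough weights remains open.

## A Proofs

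*Proof of Theorem 2.1.* Put

$$\Lambda=\sup_{j\ge i}\frac1{N_j}\sum_{k\le N_j}\bar w(\omega^k),\qquad \Lambda'=\frac1{N_i(N_i-1)}\sum_{k\le N_i}\bar w(\omega^k)^2 .$$

By the strong law, almost surely $\Lambda,\Lambda'<\infty$ and $\sup_{x,y}s_j=O(N_j^{-1/2})$. Lemma 2.1 then applies.

We have $|F_j|\le\Lambda$ for finite $j\ge i$, and $0\le\Sigma_i\le\Lambda' I$. So $|L_j|$ and $|\tilde L|$ are bounded in terms of $\Lambda$ and $\Lambda'$. By (2) with $t=0$, so is $|T|$. Since $q\alpha_i=\min\{q(y|x),q(x|y)e^{\tilde L}f_0(y)/f_0(x)\}$, we obtain

$$\kappa^{-1}M\le k\le\kappa M,\tag{6}$$

where $\kappa$ depends only on upper bounds for $\Lambda$ and $\Lambda'$.

(a) By (6), $KV/V-1\le\kappa a_+-\kappa^{-1}a_-$. Hence $KV\le\gamma V+b_0$, with $\gamma\in(0,1)$ and $b_0$ depending only on $\kappa$. Choose $R>2b_0/(1-\gamma)$ and the corresponding $r$ and $\chi$. Then

$$K^rV\le\gamma^rV+b_0\frac{1-\gamma^r}{1-\gamma},\qquad K^r(x,\cdot)\ge\kappa^{-r}\chi\quad\text{on }\{V\le R\}.$$

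These are the hypotheses of Harris' theorem [10, Theorems 1.2 and 1.3] for $K^r$. That theorem gives a unique invariant probability measure. It also gives a strict contraction, on signed measures of mass zero, in a norm equivalent to $\|\mu\|_V=\int V\,d|\mu|$. The constants depend only on those in the two inequalities.

By uniqueness, the invariant measure of $K^r$ is invariant for $K$. Using $KV\le(1+b_0)V$ for the intermediate steps,

$$\|\mu K^l\|_V\le A\rho^l\|\mu\|_V\qquad\text{whenever }\mu(\Gamma)=0,\tag{7}$$

with $A$ and $\rho<1$ depending only on $\kappa$. This proves the geometric bound, after enlarging $A$.

Convergence from any initial law follows by dominated convergence, and it is monotone because $K$ contracts total variation. Bounded harmonic functions are therefore constant, which gives the law of large numbers from every initial law [14, Section 17.1]. The singular part $\pi_s$ of the invariant measure satisfies $\pi_s=(1-\int k(\cdot,y)\,dy)\,\pi_s$. As $\int k(x,y)\,dy>0$ for all $x$, we get $\pi_s=0$.

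(b) Let $A_i=\{\Lambda\le\mathbb E\bar w+1,\ \Lambda'\le1\}$. Chebyshev's inequality summed over $j\ge i$, together with Markov's inequality, gives $\mathbb P[A_i^c]\le C/N_i$. On $A_i$ we have $\kappa\le C$ and $|\Delta|\le C$.

The measure $\mu(dx,dy)=(V(x)+V(y))f_0(x)M(x,y)\,dx\,dy$ is finite because $f_0(x)M(x,y)$ is symmetric. Also $\pi_\infty\le Cf_0$. We apply (4), (6) and (7) to the series $\pi_\lambda-\pi_\infty=\sum_{l\ge0}(\pi_\infty K-\pi_\infty)K^l$ and find

$$D_\lambda\le C\int|\Delta|\,d\mu\qquad\text{on }A_i.\tag{8}$$

By (2), $|\Delta|\le\sum_{j\ge i}(|\xi_j|-zs_j)_++|\xi_{j_{max}}|$. On $A_i$,

$$|\xi_j|\le Q_j:=C\big(|F_j-F_\infty|(x)+|F_j-F_\infty|(y)\big),$$

and $\mathbb EQ_j^2\le C/N_j$. Put $\psi_j(x,y)=\sqrt{N_j}\,\mathbb E\min\{(|\xi_j|-zs_j)_+,Q_j\}$, so that $\psi_j\le C$.

For fixed $(x,y)$, the delta method gives $\sqrt{N_j}\,\xi_j\Rightarrow\mathcal N(0,v)$. The law of large numbers and the independence of the bins give $N_js_j^2\to v\le C$. By uniform integrability,

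$$\limsup_j\psi_j\le\sqrt v\;\mathbb E\big(|\mathcal N(0,1)|-z\big)_+\le C(1-\lambda)/z .$$

By Fatou's lemma the same bound holds for $\limsup_j\int\psi_j\,d\mu$. Finally, (8) gives

$$\mathbb ED_\lambda\le \frac C{N_i}+C\sum_{j\ge i}N_j^{-1/2}\int\psi_j\,d\mu+CN_{j_{max}}^{-1/2},$$

which proves (b). □

*Proof of Theorem 2.2.* We use the notation and the lemmas of Appendix B, whose proofs do not depend on this appendix. We say that level $j$ *fails* if $|\xi_j|>zs_j$ for some $x,y$.

Since $w$ is bounded, $\kappa\le C$ for all paths. So (8) holds without restriction, and $D_\lambda\le C\sup|\Delta|$. Let

$$E=\big\{Y_j\le C\big(z+\sqrt{\log(2+j-i)}\big)\text{ for all }j\ge i\big\}.$$

Lemma B.1 with $t^2=z^2+2\log(2+j-i)$ gives $\mathbb P[E^c]\le Ce^{-z^2}$. By Lemma B.2, on $E$,

$$\sup_{j\ge l}\sup_x|\ell_j-\ell_\infty|\le CzN_l^{-1/2}\qquad\text{if }0\le l-i\le e^{z^2}.\tag{9}$$

If moreover $l\le j_{max}$ and no level in $[i,l)$ fails, then (2) gives

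$$D_\lambda\le CzN_l^{-1/2}.\tag{10}$$

(a) The lower bound holds because $\mathcal F$ contains some $h$ together with $-h$. The upper bound follows from Lemma B.3(i) and $e^{-z^2/2}\le Cz(1-\lambda)$.

(b) The claim is trivial if $l-i>e^{z^2}$. Otherwise combine (10) with Lemma B.3(ii) and a union bound.

(d) Lemma 2.1 and the proof of Theorem 2.1(a) still apply, since $z_js_j\to0$. We may assume $z\ge4$, by enlarging $C$. Then $z_j^9\le(1+j-i)z^9\le N_j$. By Lemma B.3(ii), the probability that some level fails is at most

$$C\sum_{j\ge i}z_j^{4n}e^{-z_j^2/2}\le Cz^{4n}e^{-z^2/2}.$$

If none fails, (2) gives $T=L_\infty$, and (3) is detailed balance for $\pi_\infty$.

(c) Fix $\tau$, write $p=p_\lambda$, and set

$$\delta=e^{-z^2},\qquad \epsilon=\delta/z^2,\qquad B=\lceil12(n+1)z^2\rceil,\qquad H=\lceil\tau/p\rceil .$$

Let $W$ be the set of levels $j$ with $i+B\le j\le i+H+B$. By (a), $H=O(ze^{z^2/2})$ and $pB\to0$. All statements below are for $i$ and $z$ large. In particular $j_{max}>i+H+B$ and $H+B+1\le e^{z^2}$. Note that

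$$2^{-B/2}\le\delta^{4n+4},\qquad N_j\ge\delta^{-16}\quad(j\in W).$$

*Step 1: Gaussian approximation.* We claim that

$$\mathbb P[Z_j>z+a]=p+O(z\delta)\qquad\text{for }j\in W,\ |a|\le5\delta.\tag{11}$$

Take an $\epsilon$-net of $\mathcal F$ with $P\ge3$ elements, allowing repetitions, where $\log P\le Cz^2$. By Lemma B.1 with $t=z$, outside an event of probability $2\delta$,

$$|G_jh-G_jh'|\le\delta\quad\text{for all }h,h'\in\mathcal F\text{ with }\|h-h'\|_\infty\le\epsilon.\tag{12}$$

The same holds for $G$. So we may replace each supremum by the maximum over the net.

We use two results from [5] on i.i.d. centered vectors in $\mathbb R^P$ whose coordinates are uniformly bounded and have unit variance.

- The distribution function of the largest coordinate of the normalized sum of $N$ such vectors is within $C(\log^7(PN)/N)^{1/6}$ of its Gaussian counterpart (Proposition 2.1).
- The Gaussian maximum lies in a given interval of length $b$ with probability at most $Cb\sqrt{\log P}$ (Nazarov's inequality, Lemma A.1 there).

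The first error is at most $CN_j^{-1/7}\le C\delta$. The second, with $b=O(\delta)$, is $O(z\delta)$. This proves (11).

*Step 2: a good event.* With probability tending to one, all of the following hold.

1. $E$ occurs, and $Y_j\le N_j^{1/8}$ for all $j\ge i$.
2. $Z_j\le z/2$ for $i\le j<i+B$.
3. For all $j\in W$, (12) holds and $|Z_j-z|>5\delta$.
4. There are no $j<j'\le j+B$ in $W$ with $Z_j>z$ and $Z_{j'}>z$.

Indeed, by Lemma B.1, (11) and Lemma B.3(iii), the exceptional probabilities are, in order,

$$C\delta+\sum_{j\ge i}2e^{-cN_j^{1/4}},\qquad 2Be^{-cz^2},\qquad O(Hz\delta),\qquad O(HBe^{-0.55z^2}).$$

On this event the error in (14) is at most $1$ for all $j\ge i$, and at most $\delta$ for $j\in W$. Thus each level $j\in[i,i+H+B]$ is of one of two kinds. Either $Z_j\le z$ and $|\xi_j|\le(z-4\delta)s_j$ for all $x,y$, and we call the level *safe*. Or $j\in W$ and $Z_j>z+5\delta$.

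Let $J=\min\{j\ge i:Z_j>z\}$.

*Step 3: the law of $J$.* For $j\in W$, define $Z_j'$ like $Z_j$, but omit the first $N_{j-B}$ terms from the sum. Then $|Z_j-Z_j'|\le2^{-B/2}Y_{j-B}$. This is at most $\delta$ on the good event, and for each $j$ it exceeds $\delta$ with probability at most $2\delta$.

Put $X_j=\mathbf 1\{Z_j'>z\}$. On the good event $X_j=\mathbf 1\{Z_j>z\}$. By (11) and Lemma B.3(iii),

$$\mathbb EX_j=p+O(z\delta)=p(1+o(1)),\qquad \mathbb EX_jX_{j'}\le Ce^{-0.55z^2}\quad(j\ne j').$$

Each $X_j$ is independent of the family $(X_{j'})_{|j'-j|\ge B}$. For such indicators, [2, Theorem 1] states that

$$\Big|\mathbb P\Big[\sum X_j=0\Big]-e^{-\sum\mathbb EX_j}\Big|\le\sum_{|j-j'|<B}\big(\mathbb EX_j\,\mathbb EX_{j'}+\mathbf 1_{j\ne j'}\mathbb EX_jX_{j'}\big).$$

We sum over $i+B\le j\le i+H$. Then $\sum\mathbb EX_j\to\tau$, and the right side is $O(HBp^2+HBe^{-0.55z^2})\to0$. Hence

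$$\mathbb P[J>i+H]\to e^{-\tau}.$$

*Step 4: the first failure is not cancelled.* We show that, on the good event,

$$J\le i+H\quad\Longrightarrow\quad D_\lambda\ge\delta^{4n+4}N_J^{-1/2}.\tag{13}$$

The levels below $J$ are safe, and so are $J+1,\dots,J+B$. Let $\Pi_j$ be the projection onto $I_j-L_\infty$. Then $\Delta=\Pi_i\circ\cdots\circ\Pi_J(\Delta'')$, where $\Delta''$ is the error of the test started at level $J+1$. Put $\Delta'=\Pi_i\circ\cdots\circ\Pi_J(0)$. By (2) and (9),

$$|\Delta-\Delta'|\le|\Delta''|\le Cz\,2^{-B/2}N_J^{-1/2}.$$

We have $\Pi_J(0)=\operatorname{sign}(\xi_J)(|\xi_J|-zs_J)_+$. For $j<J$, the interval $I_j-L_\infty$ contains $[-4\delta s_j,4\delta s_j]$. It therefore contains $[-\delta s_J,\delta s_J]$, because $s_j\ge s_J/\sqrt2$ by Lemma B.2. Consequently $\Delta'\xi_J\ge0$ everywhere, and $\Delta'\ge\delta s_J$ on

$$S=\{(x,y):x\ne y,\ \xi_J\ge(z+\delta)s_J\}.$$

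Since $|\Delta'|\le C$ and $s_J^2\ge c|x-y|^2/N_J$, it follows that

$$(1-e^{-\Delta'})\,\xi_J\ge c\,\delta\,|x-y|^2N_J^{-1}\,\mathbf 1_S .$$

Next we bound the size of $S$ from below. Choose $x_0$ and $y_0=x_0+t_0\theta_0$, with $|\theta_0|=1$ and $t_0>0$, such that $G_Jh_{x_0y_0}>z+5\delta$. By (12), (14) and the Lipschitz parametrization in Appendix B, $S$ contains every pair whose parameter $(x,\theta,t)$ is within $c\epsilon$ of $(x_0,\theta_0,t_0)$.

Let $\Gamma$ contain the ball with center $x_*$ and radius $r_*$. With $\epsilon'$ a small constant multiple of $\epsilon$, put

$$x_1=(1-\epsilon')x_0+\epsilon'x_*,\qquad y_1=(1-\epsilon')y_0+\epsilon'(x_*+r_*\theta_0/2).$$

By convexity, $\Gamma$ contains the balls of radius $\epsilon'r_*/2$ about both points. Also $y_1-x_1=t_1\theta_0$ with $t_1\ge\epsilon'r_*/2$. Suppose that $|x-x_1|$ and $|y-y_1|$ are at most $\epsilon'^2r_*/8$. Then $|x-y|\ge\epsilon'r_*/4$, and the parameter of $(x,y)$ is within $C\epsilon'$ of $(x_0,\theta_0,t_0)$. Hence

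$$\iint_S|x-y|^2\,dx\,dy\ge c\,\epsilon^{4n+2}.$$

Now take $\varphi=\ell_J-\ell_\infty$ in (4). Then $\varphi(y)-\varphi(x)=\xi_J$, and $\sup|\varphi|\le CzN_J^{-1/2}$ by (9). We have $\pi_\infty(x)k(x,y)\ge c$ by (6), and this function has integral at most one. Replacing $\Delta$ by $\Delta'$ and bounding the difference gives

$$(\pi_\infty K-\pi_\infty)\varphi\ge\frac{c\,\delta\epsilon^{4n+2}-Cz^2\,2^{-B/2}}{N_J}\ge\frac{c'\delta^{4n+3}}{z^{8n+4}N_J}.$$

By invariance of $\pi_\lambda$, the left side equals $(\pi_\infty-\pi_\lambda)(K\varphi-\varphi)$, which is at most $4D_\lambda\sup|\varphi|$. This proves (13).

*Step 5: conclusion.* Let $\Xi=p\log_2(1/(N_iD_\lambda^2))$ and work on the good event. If $J\le i+H$, then (13) gives $\Xi\le pH+Cpz^2=\tau+o(1)$. If $J>i+H$, then (10) with $l=i+H$ gives $\Xi\ge pH-Cp\log z=\tau-o(1)$. Since $\tau$ is arbitrary and $e^{-\tau}$ is continuous, Step 3 yields (5). The final assertion of (c) follows because $p=(1-\lambda)^{1+o(1)}$ by (a). □

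## B Estimates for the Empirical Process

Assumptions 2.2 are in force. Write a pair $x\ne y$ as $y=x+t\theta$ with $|\theta|=1$ and $t>0$. If $\phi$ has a bounded Lipschitz gradient, then by convexity of $\Gamma$

$$\frac{\phi(y)-\phi(x)}t=\int_0^1\theta\cdot\nabla\phi(x+st\theta)\,ds$$

is bounded and Lipschitz in $(x,\theta,t)$. This applies, uniformly in $\omega$, to $g_x$ and to $b_x^\nu=(\mathbf d^\nu-F_\infty^\nu(x))w^\nu(x,\cdot)$. Since $\sqrt v/t\ge c$, the map $(x,\theta,t)\mapsto h_{xy}$ is bounded and Lipschitz in the supremum norm. Thus $\mathcal F$ has $\epsilon$-nets of size $C\epsilon^{-2n}$.

Let $\mathcal H$ consist of $\mathcal F$, the functions $w^\nu(x,\cdot)$ and their first derivatives in $x$, and the functions $(b_y^\nu-b_x^\nu)/|x-y|$ and their squares. This class is also bounded and has nets of size $C\epsilon^{-2n}$. Define

$$G_jh=\frac1{\sqrt{N_j}}\sum_{k\le N_j}\big(h(\omega^k)-\mathbb Eh\big),\qquad Z_j=\sup_{\mathcal F}G_jh,\qquad Y_j=1+\sup_{\mathcal H}|G_jh| .$$

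Since $\mathcal F=-\mathcal F$, we also have $Z_j=\sup_{\mathcal F}|G_jh|$.

**Lemma B.1.** *For $t\ge1$ and $0<\epsilon\le1$, each of the bounds*

$$Y_j\le Ct,\qquad \sup_{h,h'\in\mathcal F,\ \|h-h'\|_\infty\le\epsilon}|G_jh-G_jh'|\le C\epsilon\big(t+\sqrt{\log(e/\epsilon)}\big)$$

*holds with probability at least $1-2e^{-t^2}$. The second also holds for $G$.*

*Proof.* The increments of $G_j$ (by Hoeffding's inequality) and of $G$ are sub-Gaussian with respect to the supremum norm. For such a process, Dudley's inequality [16, Theorem 8.1.6] bounds the oscillation by a constant times the sum of the entropy integral and $t$ times the diameter, with probability at least $1-2e^{-t^2}$. Apply it to $\mathcal H\cup\{0\}$ and to the class of differences $h-h'$. The latter has diameter at most $2\epsilon$ and $r$-nets of size $Cr^{-4n}$. □

**Lemma B.2.** *Always $\sup_x|\ell_j-\ell_\infty|\le CY_jN_j^{-1/2}$. If $j$ is sufficiently large and $Y_j\le N_j^{1/8}$, then for all $x\ne y$,*

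$$\frac12\le\frac{N_js_j^2}{v}\le2,\qquad \Big|\frac{\xi_j}{s_j}-G_jh_{xy}\Big|\le CN_j^{-1/4}.\tag{14}$$

*Proof.* We have $\|F_j-F_\infty\|_{C^1}\le CY_jN_j^{-1/2}$, and

$$\ell_j(x)-\ell_\infty(x)=N_j^{-1/2}G_jg_x-\frac{|F_j(x)-F_\infty(x)|^2}{2\sigma^2}.$$

The first claim follows, since $F_j$ and $F_\infty$ are bounded. The last term has Lipschitz constant at most $CY_j^2/N_j$. As $\sqrt v\ge c|x-y|$,

$$\sqrt{N_j/v}\;\xi_j=G_jh_{xy}+O(Y_j^2N_j^{-1/2}).$$

Divide the function in brackets in (1) by $|x-y|$. Replacing $F_j$ by $F_\infty$ changes the quotient by $O(Y_jN_j^{-1/2})$ uniformly, and turns it into $(b_y^\nu-b_x^\nu)/|x-y|$. The sample variance of the latter differs from its variance by $O(Y_jN_j^{-1/2})$. By independence of the bins, $v=\sigma^{-4}\sum_\nu\operatorname{Var}(b_y^\nu-b_x^\nu)$. Hence $N_js_j^2/v=1+O(Y_jN_j^{-1/2})$. Together with $|G_jh_{xy}|\le Y_j$, this gives (14). □

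**Lemma B.3.** *Let $z\ge1$, $N_j\ge z^9$ and $j'>j$. Then*

*(i) $\mathbb P[\sup_{\mathcal F}Gh>z]\le Cz^{4n}e^{-z^2/2}$;*

*(ii) $\mathbb P[\,|\xi_j|>zs_j\text{ for some }x,y\,]\le Cz^{4n}e^{-z^2/2}$;*

*(iii) $\mathbb P[Z_j>z-1/z,\ Z_{j'}>z-1/z]\le Ce^{-0.55z^2}$.*

*Proof.* We may assume that $z$ is large. Take a $z^{-2}$-net of $\mathcal F$ of size $Cz^{4n}$. By Lemma B.1, each supremum exceeds the maximum over the net by at most $C/z$, except with probability $2e^{-z^2}$. A union bound gives (i).

For (ii), $\mathbb P[Y_j>N_j^{1/8}]\le2e^{-cN_j^{1/4}}\le Ce^{-z^2}$, and the error in (14) is at most $C/z$. Each $h\in\mathcal F$ is bounded and has unit variance, and $z^3\le\sqrt{N_j}$. Bernstein's inequality therefore gives $\mathbb P[G_jh>z-C/z]\le C'e^{-z^2/2}$. A union bound finishes the argument.

For (iii), $G_jh+G_{j'}h'$ is a sum of independent centered variables bounded by $CN_j^{-1/2}$. Its variance is

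$$2+2\sqrt{N_j/N_{j'}}\;\mathbb E[hh']\le2+\sqrt2 .$$

By Bernstein's inequality, it exceeds $2z-C/z$ with probability at most $C'\exp\{-2z^2/(2+\sqrt2)\}$. Since $2/(2+\sqrt2)>0.58$, summing over the $Cz^{8n}$ pairs in the net gives (iii). □

## References

[1] P. Alquier, N. Friel, R. Everitt, and A. Boland. Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. *Statistics and Computing*, 26:29–47, 2016.

[2] R. Arratia, L. Goldstein, and L. Gordon. Two moments suffice for Poisson approximations: the Chen-Stein method. *Annals of Probability*, 17:9–25, 1989.

[3] G. Bal, I. Langmore, and Y. Marzouk. Bayesian inverse problems with Monte Carlo forward models. *Inverse Problems and Imaging*, 7:81–105, 2013. Numbering follows the preprint of December 7, 2011.

[4] R. Bardenet, A. Doucet, and C. Holmes. Towards scaling up Markov chain Monte Carlo: an adaptive subsampling approach. In *International Conference on Machine Learning*, 2014.

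[5] V. Chernozhukov, D. Chetverikov, and K. Kato. Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45:2309–2352, 2017.

[6] J. A. Christen and C. Fox. Markov chain Monte Carlo using an approximation. *Journal of Computational and Graphical Statistics*, 14:795–810, 2005.

[7] D. A. Darling and P. Erdős. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal*, 23:143–155, 1956.

[8] D. A. Darling and H. Robbins. Confidence sequences for mean, variance, and median. *Proceedings of the National Academy of Sciences*, 58:66–68, 1967.

[9] Y. Efendiev, T. Hou, and W. Luo. Preconditioning Markov chain Monte Carlo simulations using coarse-scale models. *SIAM Journal on Scientific Computing*, 28:776–803, 2006.

[10] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117. Birkhäuser, 2011.

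[11] S. F. Jarner and E. Hansen. Geometric ergodicity of Metropolis algorithms. *Stochastic Processes and their Applications*, 85:341–361, 2000.

[12] A. Korattikara, Y. Chen, and M. Welling. Austerity in MCMC land: cutting the Metropolis-Hastings budget. In *International Conference on Machine Learning*, pages 181–189, 2014.

[13] H. C. Lie, T. J. Sullivan, and A. L. Teckentrup. Random forward models and log-likelihoods in Bayesian inverse problems. *SIAM/ASA Journal on Uncertainty Quantification*, 6:1600–1629, 2018.

[14] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, second edition, 2009.

[15] D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 24:2610–2639, 2018.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] R. Zhang, A. F. Cooper, and C. De Sa. Asymptotically optimal exact minibatch Metropolis-Hastings. In *Advances in Neural Information Processing Systems*, 2020.
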